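# How Many Elephant Flows Can a Packet Sample Identify? The Optimal Detection Likelihood on Zipf Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*— An elephant flow detector need not fix in advance how many flows it reports. It can inspect its sample and cut the ranking wherever a cut looks safe, as the Dirichlet-Categorical method does. We determine what this freedom is worth when the packet counts are independent Poisson variables with Zipf means $ni^{-s}$, $s>1$. If $k\to\infty$ and $n\sim\beta^{3/2}k^{s+2}/(s^2\sqrt{24\log k})$, the largest probability of reporting an exactly correct top set of at least $k$ flows converges to Euler's function $\prod_{v\ge1}(1-e^{-v\beta})$. Reporting exactly $k$ flows requires $n=\Omega(k^{s+2})$, so the freedom saves a factor $\Omega(\sqrt{\log k})$. On the same traffic, given a single sample and a cache much larger than $(n\sqrt{\log n})^{1/(s+2)}$, the Dirichlet estimator reports a wrong set with probability tending to one, for every fixed target below one. Finally, the optimal sample size for Zipf traffic, including its leading constant, is attained by a detector whose error probability is controlled on all Poisson traffic with a given bound on the expected sample size.**

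## I. Introduction

A network monitor pays for every packet it inspects. Sampling lowers this cost, but it blurs the ranking of the flows, and the blur grows with the rank. The first few flows stand well apart. Further down, many flows have sizes within one standard deviation of each other. Somewhere in between, the sample stops telling us which flows belong to the top set.

This limit is usually studied with the size of the top set given. Gudibanda, Ros-Giralt and Lethin [1] proposed to let the sample choose it. Their algorithm computes a Dirichlet posterior *detection likelihood* for every cut of the observed ranking, and reports the deepest cut that meets a target. Their motivation is traffic with a true boundary between elephants and mice. Under a power law there is no such boundary, and every cut is a legitimate answer. This raises a question: *how deep a correct cut can a detector find, if it may place the cut wherever it likes?*

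One might expect nothing to be gained, since on Zipf traffic each cut is harder than the one before. However, sampling noise occasionally opens a wide gap in the observed ranking, and a cut through a wide enough gap is probably correct. We obtain three results for Poisson counts with Zipf means $ni^{-s}$, where $s>1$ is fixed.

- **The optimum (Theorem 1).** Identifying some top set of at least $k$ flows takes $n$ of order $k^{s+2}/\sqrt{\log k}$. We find the limit of the optimal success probability throughout this scale. It is approached by a simple rule: cut at the deepest rank $j$ at which the sorted counts drop by a suitable constant times $j$.
- **The Dirichlet estimator (Theorem 2).** With a large cache, the estimator of [1] is satisfied by much narrower gaps. It therefore cuts beyond the limit of Theorem 1 and is almost always wrong.
- **Unknown traffic (Theorem 3).** The simple rule relies on the Zipf law. We construct another detector whose error probability is controlled for arbitrary flow sizes, given a bound on the expected sample size. On Zipf traffic it needs asymptotically no more samples than the optimum.

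The three results are asymptotic, apart from the error guarantees in Lemmas 2 and 6.

## II. Related Work

The detection likelihood was introduced in [2] for a fixed number of elephants. Its Bayesian version, a product lower bound for it, and the data-driven choice of the cut are due to [1].

The closest work on the limits of ranking is by Dyer and Owen [3], whose model we use. They prove that the empirical order is correct down to a rank of order $(n/\log n)^{1/(s+2)}$, and that it fails before any fixed multiple of $n^{1/(s+2)}$. Hall and Miller [4] obtain thresholds for correct ordering when the true values are random. We show that exactly correct top *sets* can be found beyond the scale $n^{1/(s+2)}$, down to order $(n\sqrt{\log n})^{1/(s+2)}$ and no further. Far fewer samples suffice if candidates can be recounted exactly in a second pass [5], which our model does not allow.

A second line of work certifies an observed ranking. Rank verification tests [6], [7], [8] confirm the leading ranks or a top set of prescribed size. Zhu and Wang [9] choose the size at a large gap, in order to release the top set of a given dataset privately. In our setting the useful gaps are absent from the true sizes and are created by the noise.

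Several of our tools have precedents. The encoding of a set by an integer partition, and the resulting law with Euler's normalizing constant, appear in the two-sided Mallows model of Gnedin and Olshanski [10]. Our gap estimates follow the usual method for holes in a perturbed lattice, which adds up the costs of moving each point out of the hole [11, §12.1.2], [12]. Section IV draws on agreement between subsamples [13], on estimating false discoveries from observable controls [14], and on the description of an unlabeled distribution by its power sums [15], [16].

## III. Mathematical Framework

### A. Detection with a Free Number of Elephants

We write $[j]=\{1,\dots,j\}$, and all logarithms are natural.

*Definition 1: Traffic.* The sampled counts $X_1,X_2,\dots$ are independent Poisson variables with summable means $\lambda_1\ge\lambda_2\ge\cdots$. This is the usual low-rate approximation to the sampling model of [1], [2]. The traffic is *Zipf* if $\lambda_i=ni^{-s}$ with $s>1$. Its expected sample size is then $\zeta(s)n$.

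*Definition 2: Detector.* A *detector* is a randomized map from the counts to a finite set $A$ of flows, where $A=\emptyset$ means abstention. Flow names carry no information, so we require the map to commute, in distribution, with every permutation of finitely many flows. A report $A\ne\emptyset$ is *correct* if $\lambda_i\ge\lambda_l$ for all $i\in A$ and $l\notin A$, and *false* otherwise.

*Definition 3: Optimal detection likelihood.* On Zipf traffic, $D(n,k)$ is the supremum, over detectors, of the probability of a correct report with $|A|\ge k$. The detector may depend on $n$, $k$ and $s$.

A detector can discard packets at random, so $D(n,k)$ is nondecreasing in $n$. The difficulty of rank $j$ is measured by

$$m_j=\frac{j}{s\sqrt{\lambda_j}}=\frac{j^{1+s/2}}{s\sqrt n},$$

which is the standard deviation of a count divided by the spacing of the means. We put $m=m_k$. For $\beta\in[0,\infty]$, we say that $(n,k)$ is in *regime $\beta$* if

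$$k\to\infty\quad\text{and}\quad \frac{24\log k}{m^4}\to\beta^3. \tag{1}$$

For $0<\beta<\infty$, this means $n\sim\beta^{3/2}k^{s+2}/(s^2\sqrt{24\log k})$.

Finally, let

$$\varphi(b)=\prod_{v\ge1}(1-e^{-vb}),\qquad \varphi(0)=0,\quad\varphi(\infty)=1.$$

This function is continuous and increasing. By Euler's identity, $1/\varphi(b)=\sum_\mu e^{-b|\mu|}$, where $\mu$ runs over integer partitions and $|\mu|$ is the sum of the parts.

### B. Exchanging Flows Across a Cut

Let $A=\{a_1<\dots<a_j\}$. The positive numbers among the $a_i-i$ form a partition $\mu(A)$. This gives a bijection between sets of size $j$ and partitions with at most $j$ parts.

Let $\tau_A$ map $[j]$ increasingly onto $A$, and the complement of $[j]$ increasingly onto the complement of $A$. It moves finitely many flows. A permutation acts on counts by $(\tau x)_{\tau(i)}=x_i$. For Zipf traffic, put

$$\rho(A)=\prod_{i\le j}\frac{\lambda_{a_i}}{\lambda_i}=\prod_{i\le j}\Big(1+\frac{a_i-i}{i}\Big)^{-s}.$$

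*Lemma 1: Cost of an exchange.* Consider Zipf traffic. If $x_i-x_l\ge g$ for all flows $i\le j<l$ moved by $\tau_A$, then

$$P(X=\tau_Ax)\le\rho(A)^g\,P(X=x).$$

If instead $x_i-x_l\le g$ for all such flows, the reverse inequality holds.

*Proof:* Write $\tau=\tau_A$. The product of $\lambda_{\tau(i)}/\lambda_i$ over the moved flows is 1. Hence, for any $c$,

$$\frac{P(X=\tau x)}{P(X=x)}=\prod_{i\text{ moved}}\Big(\frac{\lambda_{\tau(i)}}{\lambda_i}\Big)^{x_i-c}.$$

The bases are at most 1 for $i\le j$ and at least 1 for $i>j$. For the first claim, let $c$ be the largest count of a moved flow $l>j$. For the second, let it be the smallest. ∎

Exchanging ranks $j$ and $j+1$ across a gap $g$ thus costs about $e^{-sg/j}$. The natural unit for a gap is therefore $j/s$, which is $m_j$ standard deviations.

**Algorithm 1:** gap_detector(b)
```
1  Sort the counts as X(1) ≥ X(2) ≥ ...
2  Find the largest j with X(j) − X(j+1) ≥ b·j/s
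3  Report the j flows with the largest counts; abstain if no j exists
```

*Lemma 2: Accuracy of the gap detector.* Consider Zipf traffic with any $n$, and let $j>1/b$. Given that Algorithm 1 reports $j$ flows, its report is correct with probability at least

$$\varphi_j(b)=\prod_{v\ge1}\big(1-(1+v/j)^{-bj}\big).$$

Moreover, $\varphi_j(b)$ increases to $\varphi(b)$ as $j\to\infty$.

*Proof:* The map $\tau_A$ is a bijection from the count vectors with report $[j]$ to those with report $A$. By Lemma 1,

$$\frac{P(\text{report }A)}{P(\text{report }[j])}\le\rho(A)^{bj/s}\le\prod_{v\text{ a part of }\mu(A)}(1+v/j)^{-bj}.$$

The sum of the right side over all partitions is $1/\varphi_j(b)$. The last claim follows by dominated convergence, since $(1+v/j)^j$ increases to $e^v$. ∎

### C. The Widest Gaps in a Zipf Sample

We next determine how wide a gap the noise can open. The proofs for this subsection are in the Appendix.

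*Property 1: Tails on the square-root scale.* Let $v\ge0$.

(a) If $X$ is Poisson or binomial with mean $\lambda$, then $P(\sqrt X\ge\sqrt\lambda+v)$ and $P(\sqrt X\le\sqrt\lambda-v)$ are at most $e^{-v^2}$.

(b) If $X$ is Poisson, $\lambda$ is large and $v\le\frac12\log\lambda$, both probabilities are at least $c_0e^{-2(v+1)^2}$, for an absolute constant $c_0>0$.

(c) Consider a family of Poisson variables with total mean at most $\Lambda$, where $\Lambda\ge10$, and put $y=2\sqrt{\log\Lambda}$. The event $\Omega$ that all of them satisfy $|\sqrt X-\sqrt\lambda|\le y$ has probability at least $1-2\Lambda^{-3}$.

Fix $b>0$ and an integer $r\ge1$. Let $G_j$ be the event that, for some real $T$, at most $r$ flows $i\le j$ have $X_i<T+bj/s$ and at most $r$ flows $l>j$ have $X_l>T$. Thus $G_j$ describes a correct gap at rank $j$, with a bounded number of exceptions.

*Lemma 3: Wide gaps are rare.* On Zipf traffic, for all large $j$ and all $1\le H\le\min(m_j^2,\log j)$,

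$$P(G_j)\le\exp\big(-b^3H^2/24+O(H)\big).$$

The constants depend only on $b$, $r$ and $s$.

To find gaps, we examine well-separated windows.

*Definition 4: Levels.* Let $y=2\sqrt{\log\Lambda}$ and $0<w\le y$. For $t\ge1$, *level* $t$ has center $z=4yt$.

- A flow is *up* at this level if $\sqrt{X_i}\ge z+w$, and *down* if $\sqrt{X_i}\le z-w$.
- A flow is *local* if $\sqrt{\lambda_i}\in(z-2y,z+2y]$. It is *high* if $\sqrt{\lambda_i}$ lies above this interval, and *low* otherwise.
- The level is *clean* if every local flow with $\sqrt{\lambda_i}>z$ is up and every other local flow is down.
- The level is *interior* if it has local flows and their ranks all lie in $(k,k']$, where $k'=k+\lfloor k/\log k\rfloor$.

Different levels have disjoint sets of local flows, so they are clean independently. On $\Omega$, high flows are up and low flows are down. On $\Omega$, a clean interior level therefore separates a set $[j]$, with $k\le j\le k'$, from all other flows by at least $4zw$ packets.

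*Lemma 4: Wide gaps occur.* Consider Zipf traffic with $k\to\infty$. Suppose that $m$ and $w$ are of order $(\log k)^{1/4}$ and that $y$ is of order $(\log k)^{1/2}$. Then:

- consecutive values $\sqrt{\lambda_i}$ with $i\sim k$ differ by $(1+o(1))/(2m)$;
- there are $k^{1-o(1)}$ interior levels, all with $z\sim k/(sm)$;
- each interior level is clean with probability at least $\exp(-(\frac83+o(1))mw^3)$.

We will use the following consequence. In regime $\beta\in(0,\infty)$, take $\Lambda=\zeta(s)n$ and $w=bm/4$, where $0<b<\beta$. Then

$$4zw\sim bk/s,\qquad \tfrac83mw^3=b^3m^4/24\sim(b/\beta)^3\log k. \tag{2}$$

Hence, with probability tending to one, $\Omega$ holds and some interior level is clean.

### D. The Optimal Detection Likelihood

*Theorem 1: Optimal detection on Zipf traffic.* Fix $s>1$.

(a) In regime $\beta\in[0,\infty]$, we have $D(n,k)\to\varphi(\beta)$. If $0<b<\beta<\infty$, Algorithm 1 makes a correct report of at least $k$ flows with probability at least $\varphi(b)-o(1)$.

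(b) If $k\to\infty$ and $n=o(k^{s+2})$, then the probability that a detector reports exactly the set $[k]$ tends to zero, uniformly over detectors.

*Proof:* By monotonicity in $n$, it suffices to prove (a) for $0<\beta<\infty$.

*Lower bound.* Apply (2) with a parameter strictly between $b$ and $\beta$. With probability tending to one, the sorted counts drop by at least $bj/s$ at some $j\in[k,k']$. Algorithm 1 then reports at least $k$ flows, and Lemma 2 gives the claim. Letting $b\uparrow\beta$ gives $\liminf D(n,k)\ge\varphi(\beta)$.

*Upper bound.* Fix a detector. Give the pair $(x,A)$ the weight $P(X=x,\text{ report }A)$. The total weight is at most 1. By Definition 2, replacing $(x,A)$ by $(\tau x,\tau A)$ multiplies the weight by $P(X=\tau x)/P(X=x)$.

Fix $b,\delta>0$ and integers $r>J\ge1$, and assume $k>J$ and $\delta k\ge2$. We divide the successful pairs $(x,[j])$, $j\ge k$, into three classes.

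*Class 1* consists of the pairs with $x_a-x_{a'}\le(b+2\delta)j/s$ for all $a\in(j-J,j]$ and $a'\in(j,j+J]$.

Let $\mathcal P_J$ be the set of partitions with at most $J$ parts, each at most $J$. If $\mu(A)=\mu\in\mathcal P_J$, then $\tau_A$ moves only flows in $(j-J,j+J]$. By Lemma 1, the weight of $(\tau_Ax,A)$ is at least that of $(x,[j])$ times

$$\rho(A)^{(b+2\delta)j/s}\ge\exp\Big(-(b+2\delta)|\mu|\frac{k}{k-J}\Big).$$

The pair $(\tau_Ax,A)$ determines $j$, $\mu$ and $x$, so all these images are distinct. Class 1 therefore has weight at most

$$\Big(\sum_{\mu\in\mathcal P_J}e^{-(b+2\delta)|\mu|k/(k-J)}\Big)^{-1}. \tag{3}$$

For a pair outside Class 1, choose $a$ and $a'$ that violate its condition.

*Class 2* consists of those pairs for which more than $r$ flows $i\le j$ have $x_i<x_a-\delta j/s$, or more than $r$ flows $l>j$ have $x_l>x_{a'}+\delta j/s$.

In the first case, choose such an $i\le j-r$ and put $l=a$. In the second, choose such an $l>j+r$ and put $i=a'$. In both cases $i$ and $l$ lie on the same side of the cut, $i\le2j$, and $v=l-i>r-J$. Swapping them fixes $[j]$ and multiplies the weight by

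$$(l/i)^{s(x_l-x_i)}\ge\Big(1+\frac{v}{2j}\Big)^{\delta j}\ge\Big(1+\frac{\delta v}{4}\Big)^2.$$

The last step uses $\delta j\ge2$. Once we fix $v$ and the offset of $a$ or $a'$ from $j$, the swap is injective on pairs $(x,[j])$. There are $2J$ offsets, so Class 2 has weight at most

$$2J\sum_{v>r-J}(1+\delta v/4)^{-2}. \tag{4}$$

*Class 3* consists of the remaining pairs. For these, $G_j$ holds with $T=x_{a'}+\delta j/s$. Class 3 therefore has weight at most $\sum_{j\ge k}P(G_j)$.

For (a), take $b>\beta$ and $H_j=m^2\sqrt{\log j/\log k}$. Since $m_j^2=m^2(j/k)^{s+2}$, we have $H_j\le m_j^2$ for $j\ge k$. By (1), $H_j^2\sim24\beta^{-3}\log j$ uniformly in $j\ge k$. Lemma 3 gives

$$P(G_j)\le j^{-(b/\beta)^3+o(1)},$$

so the weight of Class 3 tends to zero. Now let $k\to\infty$, then $r\to\infty$, then $J\to\infty$. By (3) and (4), $\limsup D(n,k)\le\varphi(b+2\delta)$. Letting $b\downarrow\beta$ and $\delta\downarrow0$ proves (a).

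For (b), only $j=k$ is relevant, and $m\to\infty$. Lemma 3 with $H=\min(m^2,\log k)$ gives $P(G_k)\to0$ for every $b>0$. The same limits bound the success probability by $\varphi(b+2\delta)+o(1)$, and $b$ and $\delta$ are arbitrary. ∎

### E. The Dirichlet Estimator on Zipf Traffic

We now examine the estimator in Equation (20) of [1], applied to one sample.

*Definition 5: Dirichlet estimator.* The cache holds the $\gamma$ flows with the largest positive counts, or all observed flows if there are fewer. Ties are broken at random. The normalized sizes $\sigma_i$ of the cached flows have the Dirichlet posterior with parameters $X_i+1$.

For each $j$ smaller than the number of cached flows, let $A_j$ be the top $j$ of them. Let $d_j$ be either of the following scores:

- the posterior probability that $\sigma_i>\sigma_l$ for all $i\in A_j$ and all cached $l\notin A_j$;
- the product of the probabilities of these pairwise events, computed either from the joint posterior or, as in [1], from independent Beta marginals.

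The estimator reports $A_j$ for the largest $j$ with $d_j\ge target$, and abstains if there is none.

*Theorem 2: Failure of the deepest confident cut.* Fix $s>1$ and $target\in(0,1)$. Consider Zipf traffic with $n\to\infty$ and $\gamma/(n\sqrt{\log n})^{1/(s+2)}\to\infty$. With probability tending to one, the Dirichlet estimator makes a report and this report is false.

*Proof:* We first bound the pairwise probabilities. Let $M$ be the sum of the posterior parameters, and let $Y$ be binomial with $M-1$ trials and success probability $p$. The Beta marginals satisfy $P(\sigma_i\le p)=P(Y\ge X_i+1)$.

For cached flows with $X_i>X_l$, choose $p$ so that $\sqrt{(M-1)p}=(\sqrt{X_i}+\sqrt{X_l})/2$. For any coupling of the two marginals, Property 1(a) gives

$$P(\sigma_i\le\sigma_l)\le P(Y\ge X_i)+P(Y\le X_l)\le2e^{-(\sqrt{X_i}-\sqrt{X_l})^2/4}. \tag{5}$$

For either score, $1-d_j$ is at most the sum of the right side of (5) over all cached pairs across the cut.

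Fix $\beta\in(0,\infty)$ and choose $k=k(n)$ in regime $\beta$. Then $k$ has order $(n\sqrt{\log n})^{1/(s+2)}$. Use (2) with $b=\beta/2$. With probability tending to one, $\Omega$ holds, some interior level is clean, and the sample has at most $2\Lambda$ packets. On $\Omega$ the first $2k$ flows are observed, so the cache holds at least $2k$ flows. Let $j\in[k,k']$ be the cut at the clean level.

Call a flow *near* if $|\sqrt{X_i}-z|\le4y$. On $\Omega$ there are $O(my)$ near flows, by Lemma 4. A pair of near flows across the cut contributes at most $2e^{-w^2}$. Every other pair across the cut contributes at most $2e^{-4y^2}=2\Lambda^{-16}$. Therefore

$$1-d_j\le O(m^2y^2)\,e^{-w^2}+8\Lambda^{-14}\to0,$$

because $w^2$ has order $\sqrt{\log k}$.

With probability tending to one, the estimator thus reports at least $k$ flows. It is a detector, so by Theorem 1 it is correct with probability at most $\varphi(\beta)+o(1)$. Letting $\beta\downarrow0$ completes the proof. ∎

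This does not contradict the convergence result in [1], which concerns a fixed collection of flows and a fixed cut. The flat prior measures a gap in standard deviations. On Zipf traffic the right unit is $m_j$ times larger, and searching over the cuts exposes the difference.

## IV. Methods for Unknown Traffic

Algorithm 1 can trust a gap because it knows the spacing of the true sizes. We now replace this knowledge by evidence from the sample. We split the sample into $R$ replicates and look for levels at which all of them have a gap. The replicates are then independent draws from a distribution on sets whose mode is a correct set. The way they agree and disagree, pooled over many levels, shows how much mass the mode carries.

### A. Witnesses

*Definition 6: Witness.* The *pattern* of a tuple $(S_1,\dots,S_R)$ records which of its entries are equal. A *witness* is a real function $f$ of the pattern such that

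$$\mathbb E_\nu f\le(\max\nu)^R$$

whenever $S_1,\dots,S_R$ are independent draws from a discrete distribution $\nu$.

For example, when $R=2$, put $f=1$ if $S_1=S_2$ and $f=-\frac12$ otherwise. With $\nu_*=\max\nu$, the probability of agreement away from a mode is at most $\nu_*(1-\nu_*)$. This is at most half the probability of disagreement, so $f$ is a witness.

Write $q_r(\nu)=\sum_S\nu(S)^r$. Given $b$ and $R$, define a law on integer partitions by

$$\nu^0(\mu)=\kappa\,e^{-b|\mu|/R},\qquad\kappa=\varphi(b/R).$$

Then

$$(\max\nu^0)^R=\kappa^R=\varphi(b)\,q_R(\nu^0). \tag{6}$$

*Lemma 5: Nearly exact witnesses.* For every $b>0$ and $\eta\in(0,1)$, there are $R$ and a witness $f$ with $\mathbb E_{\nu^0}f=(1-\eta)\kappa^R$.

*Proof:* Let $\Delta$ be the set of sequences $\nu_1\ge\nu_2\ge\dots\ge0$ with sum at most 1. It is compact under pointwise convergence. Since $\nu_l\le1/l$, each $q_r$ with $r\ge2$ is continuous on it. For $R\ge8$ divisible by 4, define

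$$V(\nu)=\sum_{r=R/4}^{R/2}\big(q_r(\nu)-q_r(\nu^0)\big)^2,\qquad\Delta'=\{\nu\in\Delta:\nu_1^R\le(1-\eta)\kappa^R\}.$$

We claim that for some $R$, the function $V$ has no zero on $\Delta'$. Suppose otherwise. For each factorial $R\ge24$, take a zero $\nu$ and put $a_l=(\nu_l/\kappa)^R\le1-\eta$. The measure $\omega_R=\sum_la_l^{1/4}\delta_{a_l}$ on $[0,1-\eta]$ has total mass $1/\varphi(b/4)$. It also satisfies

$$\int a^c\,d\omega_R(a)=\frac1{\varphi((c+\frac14)b)}$$

for every $c\in(0,\frac14]$ such that $cR$ is an integer.

A weak subsequential limit $\omega$ satisfies this identity for all rational $c\in(0,\frac14]$. Both sides are analytic in $c>0$, so the identity holds for all $c>0$. As $c\to\infty$, the left side tends to 0 and the right side to 1. This contradiction proves the claim.

Fix such an $R$. By compactness, there is $K>0$ with $KV\ge\kappa^R$ on $\Delta'$. Hence

$$(1-\eta)\kappa^R-KV(\nu)\le\nu_1^R\qquad\text{for all }\nu\in\Delta.$$

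Let $I_r$ indicate $S_1=\dots=S_r$, and let $I_r'$ indicate $S_{r+1}=\dots=S_{2r}$. These are independent, each with mean $q_r(\nu)$. Therefore

$$f=(1-\eta)\kappa^R-K\sum_{r=R/4}^{R/2}\big(I_r-q_r(\nu^0)\big)\big(I_r'-q_r(\nu^0)\big)$$

has mean $(1-\eta)\kappa^R-KV(\nu)$, as required. ∎

### B. The Replicate Detector

Algorithm 2 takes an integer $k\ge3$, an error level $\alpha\in(0,1)$, a bound $\Lambda\ge10$ on the expected sample size, a width $w\in(0,y]$, and a witness $f$. Put $B=1+\max|f|$.

**Algorithm 2:** replicate_detector(k, α, Λ, w, f)
```
1  Assign each packet independently and uniformly to one of R replicates
2  Call a level open if, in every replicate, each flow is up or down,
     and the R sets of up flows have a common size in [k, k']
3  Call an open level unanimous if these R sets are equal
4  N = number of open levels;  U = number of unanimous levels
5  F = sum over the open levels of f(pattern of the R sets)
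6  if U ≥ 1 and F ≥ (1 − α)U + B(N / log k + 2 log² k) then
7      report the up set of a uniformly random unanimous level
8  else abstain
```

*Lemma 6: Validity on arbitrary traffic.* For all traffic with $\sum_i\lambda_i\le\Lambda$, Algorithm 2 makes a false report with probability at most $\alpha+1/k+2\Lambda^{-3}$.

*Proof:* The replicate counts are independent Poisson variables with means $\lambda_i/R$. The terms high, local and low now refer to these means, and $\Omega$ covers all replicates.

Consider the *idealized* algorithm that treats high flows as up and low flows as down. It coincides with Algorithm 2 on $\Omega$. Its levels are independent, and only finitely many of them can be open.

Fix a level. For a local flow, let $p_i^\uparrow$ and $p_i^\downarrow$ be the probabilities of being up and down in one replicate, and put $o_i=p_i^\uparrow/p_i^\downarrow$. Expand $p_i^\uparrow p_l^\downarrow$ and $p_l^\uparrow p_i^\downarrow$ as double Poisson series. An up count exceeds a down count by at least $4zw$, so termwise comparison gives

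$$o_i/o_l\ge(\lambda_i/\lambda_l)^{4zw}\qquad\text{if }\lambda_i\ge\lambda_l. \tag{7}$$

A *candidate* is a set $S$ consisting of all high flows and some local flows. The probability that, in one replicate, $S$ is up and all other flows are down is

$$\pi(S)=\prod_{i\text{ local}}p_i^\downarrow\prod_{i\in S\text{ local}}o_i.$$

Given that level $t$ is open with size $j$, its $R$ sets are independent. Their common law $\nu_{t,j}$ is proportional to $\pi$ on the candidates of size $j$. By (7), the correct set $[j]$ is a mode of this law.

Let $O_t$ indicate that level $t$ is open. If it is open with size $j$, let $\xi_t$ be the value of $f$ minus the indicator that all $R$ sets equal $[j]$. Otherwise put $\xi_t=0$. Then $|\xi_t|\le BO_t$, and $\mathbb E\xi_t\le0$ because $f$ is a witness.

Take $\theta=1/(2B\log k)$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$,

$$\mathbb E\exp(\theta\xi_t-\theta^2B^2O_t)\le1.$$

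By independence and Markov's inequality, with probability at least $1-1/k$,

$$\sum_t\xi_t\le\theta B^2N+\frac{\log k}{\theta}\le B\Big(\frac N{\log k}+2\log^2k\Big).$$

On this event, the test in line 6 implies that at least $(1-\alpha)U$ unanimous levels have a correct set. The random choice in line 7 is then false with probability at most $\alpha$. Adding $P(\Omega^c)$ completes the proof. ∎

### C. Performance on Zipf Traffic

*Lemma 7: Limiting patterns.* Consider Zipf traffic in regime $\beta\in(0,\infty)$, with $\zeta(s)n\le\Lambda\le k^{O(1)}$. Fix $b\in(0,\beta)$, $R$ and $f$, and take

$$w=\min\Big\{y,\ \frac{b}{4\sqrt R}\Big(\frac{24\log k}{\beta^3}\Big)^{1/4}\Big\}. \tag{8}$$

Then, in probability, $N/\log^2k\to\infty$, $F/N\to\mathbb E_{\nu^0}f$ and $U/N\to q_R(\nu^0)$.

*Proof:* It suffices to consider the idealized algorithm. Each replicate is Zipf traffic with $m$ replaced by $\sqrt R\,m$, and $w\sim bm/(4\sqrt R)$. By Lemma 4, each interior level has $4zw\sim bk/(sR)$. It is clean in all replicates, and hence open, with probability at least $k^{-(b/\beta)^3-o(1)}$. Thus $\mathbb EN$ grows at least as a positive power of $k$.

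For large $k$, a level that is not interior can be open only if flow $k$ or flow $k'+1$ is local to it. We may ignore these two levels.

Fix an interior level, and call $\sqrt{\lambda_i/R}$ the *position* of flow $i$. The following three facts hold uniformly over interior levels.

1. For consecutive local flows, $\log(o_i/o_{i+1})\ge b/R-o(1)$. This follows from (7).

2. If both positions are within $w-1$ of $z$, then $\log(o_i/o_{i+1})=b/R+o(1)$. Indeed, the derivative of the log odds with respect to the logarithm of the mean is $\mathbb E[X\mid\text{up}]-\mathbb E[X\mid\text{down}]$. For these positions, successive Poisson probabilities decrease outward from each edge of the window by a factor at most $1-1/(z+w)$. Both conditional overshoots therefore have mean $O(z)$. The derivative is $4zw+O(z)\sim bk/(sR)$, while $\log(\lambda_i/\lambda_{i+1})\sim s/k$.

3. The odds exceed 1 at positions at least $z+w/2$, and are below 1 at positions at most $z-w/2$. Indeed, at $z+w/2$, Property 1 gives $p^\uparrow\ge c_0e^{-2(w/2+1)^2}$ and $p^\downarrow\le e^{-9w^2/4}$. The other side is symmetric, and the odds increase with the mean.

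Let $j_*$ be the last local flow with odds at least 1. By fact 3, its position is within $w/2+o(1)$ of $z$. Put $c=b/(2R)$. For large $k$ and every candidate $S$ of size $j$, fact 1 gives

$$\frac{\pi([j])}{\pi([j_*])}\le e^{-c|j-j_*|(|j-j_*|-1)/2},\qquad\frac{\pi(S)}{\pi([j])}\le e^{-c|\mu(S)|}. \tag{9}$$

The probability of being open with size $j$ therefore lies between $\pi([j])^R$ and $(\pi([j])/\varphi(c))^R$. Hence, given that the level is open, $|j-j_*|\le m$ with probability $1-o(1)$.

For such $j$ and a fixed partition $\mu$, the flows between which the exchange takes place have positions within $w/2+O(1)$ of $z$. Fact 2 then gives $\pi(S)/\pi([j])\to e^{-b|\mu|/R}$ for the set $S$ with $\mu(S)=\mu$. By (9) and dominated convergence, the law of $\mu(S)$ under $\nu_{t,j}$ converges to $\nu^0$ in total variation, uniformly.

It follows that $\mathbb EF/\mathbb EN\to\mathbb E_{\nu^0}f$ and $\mathbb EU/\mathbb EN\to q_R(\nu^0)$. Each of $N$, $F$ and $U$ is a sum of independent bounded terms and has variance $O(\mathbb EN)$. Chebyshev's inequality finishes the proof. ∎

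Define $\beta_\alpha$ by $\varphi(\beta_\alpha)=1-\alpha$.

*Theorem 3: Optimal detection with a distribution-free guarantee.* Fix $\alpha\in(0,1)$ and $\beta\in(\beta_\alpha,\infty)$. There are $b$, $R$ and a witness $f$, depending only on $\alpha$ and $\beta$, such that Algorithm 2 with width (8) has the following properties.

(a) On all traffic with $\sum_i\lambda_i\le\Lambda$, it makes a false report with probability at most $\alpha+1/k+2\Lambda^{-3}$.

(b) On Zipf traffic in regime $\beta$, with any fixed $s>1$ and $\zeta(s)n\le\Lambda\le k^{O(1)}$, it reports at least $k$ flows with probability tending to one.

*Proof:* Choose $b\in(\beta_\alpha,\beta)$ and $\eta\in(0,1)$ with $(1-\eta)\varphi(b)>1-\alpha$. Take $R$ and $f$ from Lemma 5. Part (a) is Lemma 6. By (6),

$$\mathbb E_{\nu^0}f=(1-\eta)\varphi(b)\,q_R(\nu^0)>(1-\alpha)\,q_R(\nu^0).$$

By Lemma 7, the test in line 6 passes with probability tending to one. ∎

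## V. Results

### A. Sample Complexity

*Corollary 1: The sample size needed for at least $k$ elephants.* Fix $s>1$ and $\alpha\in(0,1)$. The infimum of the $n$ for which some detector correctly reports at least $k$ Zipf flows with probability at least $1-\alpha$ is

$$(1+o(1))\,\frac{\beta_\alpha^{3/2}}{s^2\sqrt{24}}\cdot\frac{k^{s+2}}{\sqrt{\log k}}\qquad(k\to\infty). \tag{10}$$

The same formula holds if the detector must also have false report probability at most $\alpha$ on all traffic with total mean at most $\zeta(s)n$.

*Proof:* The lower bound follows from Theorem 1(a) and monotonicity in $n$. For the upper bound, fix $\beta>\beta_\alpha$ and choose $\alpha'<\alpha$ with $\beta_{\alpha'}<\beta$. Apply Theorem 3 with $\alpha'$ and $\Lambda=\zeta(s)n$. For large $k$, the probabilities of a false report and of abstention on Zipf traffic add up to at most $\alpha$. The false report probability is also at most $\alpha$ on all other admissible traffic. Now let $\beta\downarrow\beta_\alpha$. ∎

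Table I compares this with the tasks in which $k$ is prescribed.

| Task on Zipf traffic | Scale of $n$ | Source |
|---|---|---|
| Observe the top $k$ in the right order | Order $k^{s+2}\log k$ suffices, and $O(k^{s+2})$ does not | [3] |
| Identify the top set of size exactly $k$ | $\Omega(k^{s+2})$ is necessary | Theorem 1(b) |
| Identify some top set of size at least $k$ | $\Theta(k^{s+2}/\sqrt{\log k})$, with constant (10) | Theorem 1(a) |
| The same, with error control on all traffic | The same, including the constant | Theorem 3 |

TABLE I: Sample sizes for a fixed success probability.

### B. The Cost of an Explicit Witness

Lemma 5 gives no bounds on $R$ or $K$. The two-replicate witness after Definition 6 is explicit. For it, $q_2(\nu^0)=\varphi(b/2)^2/\varphi(b)$ and $\mathbb E_{\nu^0}f=q_2(\nu^0)-\frac12(1-q_2(\nu^0))$. Taking $b$ close to $\beta$ in Lemma 7 shows that this witness has both properties of Theorem 3 whenever

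$$\varphi(\beta)/\varphi(\beta/2)^2<1+2\alpha.$$

For $\alpha=0.05$ we have $\beta_\alpha\approx3.04$, and (10) is about $1.08\,k^{s+2}/(s^2\sqrt{\log k})$. The two-replicate condition holds for $\beta$ above about $6.18$, which asymptotically costs about 2.9 times as many samples. These are limiting constants. The parameter $m$ grows only as $(\log k)^{1/4}$, and we make no claim about their accuracy at practical values of $k$.

## VI. Conclusions

Letting the sample choose the number of elephants increases the number that can be identified exactly, even when the flow sizes have no natural boundary. For Poisson-sampled Zipf traffic, the optimal detection likelihood converges to Euler's function. With a large cache, the deepest cut that satisfies the flat Dirichlet posterior lies beyond this limit. Comparing replicates across many gaps restores a valid error guarantee, with no asymptotic loss in sample size.

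Two questions remain open. One is to find explicit, nearly exact witnesses with small coefficients. The other is to extend the analysis to a detector that adjusts its sampling rate and stopping time as packets arrive, as the full algorithm of [1] does.

## Appendix

### A. Proof of Property 1

(a) The moment generating function of a binomial variable is bounded by that of a Poisson variable with the same mean. For both, the Chernoff exponent at $a$ is therefore at least

$$a\log(a/\lambda)-a+\lambda\ge(\sqrt a-\sqrt\lambda)^2.$$

The inequality follows from $\log(a/\lambda)\ge2(1-\sqrt{\lambda/a})$.

(b) Uniformly for $|\sqrt a-\sqrt\lambda|\le\log\lambda$, Stirling's formula gives

$$P(X=a)=(2\pi\lambda)^{-1/2}\exp\big(-2(\sqrt a-\sqrt\lambda)^2+o(1)\big).$$

Sum this over the $(2+o(1))\sqrt\lambda$ integers $a$ for which $\sqrt a-\sqrt\lambda$ lies in $[v,v+1]$, or in $[-v-1,-v]$.

(c) Note that $y\ge3$. A variable with $\lambda\ge1$ violates the bound with probability at most $2e^{-y^2}\le2\lambda e^{-y^2}$. If $\lambda<1$, a violation requires $X\ge a=\lceil y^2\rceil\ge9$. This has probability at most $\lambda^a/a!\le\lambda(e/a)^a\le\lambda e^{-y^2}$. Summing over the family gives $2\Lambda e^{-y^2}=2\Lambda^{-3}$. ∎

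### B. Proof of Lemma 3

Put $L=\lfloor bH/2\rfloor$. If $L<2r$, then $H$ is bounded and the claim is trivial. Otherwise consider the independent differences

$$Y_u=X_{j+1-u}-X_{j+u},\qquad1\le u\le L.$$

On $G_j$, all but at most $2r$ of them are at least $bj/s$.

Let $\eta_u=bH/2-u\ge0$ and $\theta=s\eta_u/j$. Both $u$ and $j\theta$ are $O(H)$. Taylor expansion gives

$$\begin{aligned}
\log\mathbb Ee^{\theta Y_u}&=\lambda_{j+1-u}(e^\theta-1)+\lambda_{j+u}(e^{-\theta}-1)\\
&=\frac{s^2\lambda_j}{j^2}\Big((2u-1)\eta_u+\eta_u^2+O(H^3/j)\Big)\\
&\le\frac{2u\eta_u+\eta_u^2}{H}+O(H^2/j).
\end{aligned}$$

The last step uses $s^2\lambda_j/j^2=m_j^{-2}\le1/H$. Subtracting $\theta bj/s=b\eta_u$, Markov's inequality yields

$$P(Y_u\ge bj/s)\le\exp\big(-\eta_u^2/H+O(H^2/j)\big).$$

Now $\sum_u\eta_u^2\ge(bH/2-1)^3/3$, and each $\eta_u^2/H$ is at most $b^2H/4$. There are at most $L^{2r}$ ways to choose $2r$ indices containing the exceptions. Hence

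$$P(G_j)\le L^{2r}\exp\Big(-\frac{(bH/2-1)^3}{3H}+\frac{rb^2H}{2}+O(H^3/j)\Big).$$

Since $1\le H\le\log j$, this is $\exp(-b^3H^2/24+O(H))$. ∎

### C. Proof of Lemma 4

We have $\sqrt{\lambda_k}=k/(sm)$. For $i\sim k$,

$$\sqrt{\lambda_i}-\sqrt{\lambda_{i+1}}\sim\frac{s\sqrt{\lambda_k}}{2k}=\frac1{2m}.$$

The ranks in $(k,k']$ therefore span a length asymptotic to $k/(2m\log k)$ on the square-root scale. Levels are $4y$ apart, which gives the first two claims.

Fix an interior level and one side of $z$. The local flows on this side have distances $d=|\sqrt{\lambda_i}-z|$ that are spaced by at least $h=(1-o(1))/(2m)$.

A flow with $d\ge w+1$ fails to lie on its own side of the window with probability at most $e^{-(d-w)^2}\le1/e$, by Property 1(a). All such flows succeed with probability at least $\exp(-2\sum e^{-(d-w)^2})=e^{-O(m)}$.

There are $O(mw)$ flows with $d<w+1$. By Property 1(b), each succeeds with probability at least

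$$c_0\exp\big(-2((w-d)_++1)^2\big)\ge\exp\big(-2(w-d)_+^2-O(w)\big).$$

Moreover,

$$\sum2(w-d)_+^2\le2w^2+\frac{2w^3}{3h}=\Big(\frac43+o(1)\Big)mw^3.$$

The remaining terms in the exponent total $O(mw^2)=o(mw^3)$. Multiplying the bounds for the two sides proves the last claim. ∎
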